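# Counting Substructures without Node Marking: Recursive Pooling and the Reconstruction Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive neighborhood pooling counts any substructure on $k$ nodes by repeatedly deleting a node and marking its neighbors. Its authors suggested that a proof of the graph reconstruction conjecture might lead to simpler architectures. We determine how far the marks can be removed.

First, we characterize everything the original architecture counts without marks, for all depths and radii. Only $k+1$ induced patterns on $k$ nodes remain countable, whether or not the conjecture holds. Second, we let the recursion keep the whole node-deleted graph. Then every substructure can be counted without marks, at a depth independent of the input size, if and only if the reconstruction conjecture is true. Unconditionally, almost every pattern is counted at the optimal depth $\Theta(k)$.

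Finally, we give asymptotically tight bounds on the length of the marks for smooth mean-pooling networks. A typical pattern needs $(1+o(1))\log_2k$ bits. At subexponential depth, all patterns together need $(1-o(1))k$ bits.

## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot count connected induced substructures with three or more nodes [2]. Many stronger architectures therefore pool over modified copies of the input graph. The two common modifications are to *delete* a node [5, 6, 7] and to *mark* it or its neighbors [8, 9].

The Recursive Neighborhood Pooling GNN (RNP-GNN) of Tahmasebi, Lim and Jegelka [1] does both. It takes the neighborhood of a node $v$, deletes $v$, gives every remaining node a bit recording its adjacency to $v$, and recurses. With $k-1$ levels it counts all patterns on $k$ nodes. The authors explain that the marks let them avoid the reconstruction conjecture, and suggest that a proof of the conjecture could lead to simpler networks [1, Appendix E].

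It is not clear that the conjecture would be enough. Applied directly, it gives a recursion that deletes almost all $n$ nodes of the input, whereas the depth in [1] is independent of $n$. A recursion that only deletes a bounded number of nodes sees nothing but large subgraphs, and is never told how the deleted nodes were connected.

In this paper, we study which of the counting results survive when the marks are removed or shortened. Our contributions are the following:

- We characterize the counts determined by unmarked RNP-GNNs for every sequence of finite radii. If the first radius is at least two, even the number of edges is lost (Theorem 1).
- We show that pooling over whole node-deleted graphs counts a pattern exactly when the pattern is determined by its iterated deck. Depth $O(k^2\log k)$ then suffices. Counting all patterns without marks is thus *equivalent* to the reconstruction conjecture (Theorem 2).
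- Without any conjecture, we count almost every pattern at depth $O(k)$, which is optimal up to the constant (Theorem 3).
- We determine the asymptotic length of the marks needed by smooth mean-pooling networks (Theorem 4).

## 2 Background

**Graphs and counts.** Graphs are finite, simple and unattributed, and may be empty. We write $|G|$ and $e(G)$ for the numbers of nodes and edges, $G[S]$ for an induced subgraph, $G+G'$ for a disjoint union, and $K_m\vee G$ for the join with a clique. A node is *dominating* if it is adjacent to all others. Logarithms are binary.

Let $C(G;H)$ be the number of sets $S$ with $G[S]\cong H$. A *count function* is a finite rational combination
$$f=\sum_H a_H\,C(\cdot\,;H).$$
Its coefficients are unique (Appendix A.1), and its *order* is the largest $|H|$ with $a_H\ne0$. Non-induced subgraph counts and homomorphism counts $\hom(F,\cdot)$ are count functions.

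**Reconstruction.** The graphs $G-v$ are the *cards* of $G$, and the multiset of their isomorphism types is its *deck*. The reconstruction conjecture says that every graph with at least three nodes is determined by its deck. It is known for trees, disconnected graphs and regular graphs [4], and for graphs with at most 13 nodes [17].

## 3 Other Related Works

**Deletion and marking.** The closest work is by Cotta, Morris and Ribeiro [5]. They pool over node-deleted subgraphs and obtain universality from the reconstruction conjecture, given a fully expressive encoder for the subgraphs. Our encoder only needs to count edges, and the number of deletions does not grow with $n$.

Deletion and marking are compared for message passing encoders in [8, 9]. Color refinement on the cards recognizes connectedness [10]. Repeated deletion with a different encoder is related to the Weisfeiler–Leman hierarchy in [11], in general under a further conjecture. We know of no earlier characterization of the patterns countable by deletion alone.

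**Subgraph algebras.** We use Kelly's counting lemma [4] and Kocay's expansion of products of subgraph counts [12]. See [13, 14] for algebraic approaches to reconstruction, and [18, 19] for the homomorphism basis. Our additional observation is that a bounded number of deletions isolates the lowest-order term of Kocay's expansion.

**Random graphs and lower bounds.** Appendix C adapts arguments of Müller [15] and Bollobás [16]. Its depth lower bound is a routine application of the Cai–Fürer–Immerman construction [21, 22, 23]. The short marks of Section 6 are used like the labels of a clique-width expression [24].

## 4 Recursive Pooling without Marks

For an integer $r\ge1$, let $G_v^r$ be the subgraph induced by the nodes at distance $1,\dots,r$ from $v$. We also allow a *global* level, $G_v^\infty=G-v$, which is not part of the architecture of [1]. For recursion parameters $\mathbf r=(r_1,\dots,r_\tau)$ of *depth* $\tau$, define
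$$T_{()}(G)=|G|,\qquad T_{\mathbf r}(G)=\{\!\{\,T_{(r_2,\dots,r_\tau)}(G_v^{r_1}) : v\in V(G)\,\}\!\}.$$
The two graphs on two nodes have the same deck. We therefore let a global level return the isomorphism type of its input when that input has at most two nodes.

If the marks are removed from an RNP-GNN, its output is a function of $T_{\mathbf r}$. With injective aggregations [3], the output also determines $T_{\mathbf r}$.

**Definition 1.** $T_{\mathbf r}$ *determines* $f$ if $T_{\mathbf r}(G)=T_{\mathbf r}(G')$ implies $f(G)=f(G')$ for all graphs $G,G'$. It *counts* $H$ if it determines $C(\cdot\,;H)$.

This is the notion of counting used in [1].

## 5 Expressive Power of Unmarked Recursive Pooling

### 5.1 Counting (Induced) Substructures with Finite Radii

We begin with an example. Let $B$ consist of two triangles sharing a node. Let $K'$ be $K_5$ minus an edge, and let $K''$ be $K_5$ minus two adjacent edges. Consider
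$$G=C_{15}+30K''+2K_5,\qquad G'=15B+20K'.$$
In both graphs, the 175 subgraphs of radius two consist of 15 pairs of disjoint edges, 60 triangles with a pendant edge, 60 copies of $K_4$ minus an edge, and 40 copies of $K_4$. No unmarked network with $r_1=2$ separates them. Yet $G$ has 275 edges and $G'$ has 270.

For the general result, let $\mathcal T_0$ contain only the empty graph. Let $\mathcal T_{i+1}$ consist of all disjoint unions of graphs $K_1\vee F$ with $F\in\mathcal T_i$, including the empty union. The graphs in $\bigcup_i\mathcal T_i$ are exactly those with no induced path or cycle on four nodes [20].

**Theorem 1.** *Let $\mathbf r$ consist of finite radii, and let $j$ be the number of ones at its beginning. Then $T_{\mathbf r}$ determines a count function if and only if that function is a linear combination of the functions $\hom(F,\cdot)$ with $F\in\mathcal T_{j+1}$.*

In other words, the levels from the first radius above one onward contribute nothing to counting.

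**Corollary 1.** *A graph $H$ is counted without marks for some finite radii if and only if it has no two disjoint non-edges. For $k\ge3$, exactly $k+1$ graphs on $k$ nodes have this property.*

We prove both statements in Appendix A. Inputs with a dominating node force the network to use Kelly's formula, and this formula fails on inputs of large diameter.

### 5.2 An Equivalence with the Reconstruction Conjecture

**Definition 2.** The *iterated deck* $I(G)$ is the isomorphism type of $G$ if $|G|\le2$, and is $\{\!\{I(G-v):v\in V(G)\}\!\}$ otherwise. We write $G\approx G'$ if $I(G)=I(G')$. A graph $H$ is *recursively reconstructible* if $H'\approx H$ implies $H'\cong H$.

**Theorem 2.** *For a count function $f=\sum_H a_HC(\cdot\,;H)$ of order $k\ge2$, the following are equivalent:*

1. *Some $T_{\mathbf r}$, with finite or infinite radii, determines $f$.*
2. *$a_H=a_{H'}$ whenever $H\approx H'$.*
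3. *$T_{(\infty,\dots,\infty,1)}$ of depth $k^2\lceil\log k\rceil$ determines $f$.*

*In particular, $H$ can be counted without marks if and only if it is recursively reconstructible.*

By induction, $H$ is recursively reconstructible if each of its induced subgraphs with at least three nodes is determined by its deck. Conversely, two graphs with at least three nodes and equal decks have equal iterated decks. This gives the following.

**Corollary 2.** *The reconstruction conjecture holds if and only if every pattern can be counted by unmarked recursive pooling at some depth independent of the input. Unconditionally, all forests, all cycles and all graphs with at most 13 nodes can be counted in this way.*

The proof is in Appendix B. For its main idea, let $a$ and $b$ be functions on $k$-node graphs, and suppose we know $\sum_S a(G[S])$ and $\sum_S b(G[S])$. Their product is a sum over pairs $(S,S')$, and the pairs with $S=S'$ are those with the smallest union. Deleting nodes lets us separate the terms by $|S\cup S'|$. So $k$ more levels give $\sum_S a(G[S])\,b(G[S])$. The network can thus multiply functions of small subgraphs that it never visits.

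### 5.3 Computational Complexity

For most patterns, no conjecture is needed and the depth is linear.

**Theorem 3.**

*(a) There is a constant $K$ such that, with probability $1-o(1)$, a uniformly random graph on $k$ labeled nodes is counted by $T_{(\infty,\dots,\infty,1)}$ of depth at most $Kk$.*

*(b) No graph on $k\ge3$ nodes is counted at depth less than $k-1$, for any radii, even with the marks of [1].*

Without marks, a recursive call depends only on the set of deleted nodes, and not on their order. The network in Theorems 2 and 3 therefore visits at most $\sum_{i<\tau}\binom ni$ subgraphs, and needs only their edge counts.

The computation can also be made local. Let $H$ be connected with $k$ nodes, and let $B_v$ be the subgraph induced by the ball of radius $\operatorname{diam}(H)$ around $v$, including $v$. Then
$$C(G;H)=\frac1k\sum_v\big(C(B_v;H)-C(B_v-v;H)\big).$$
If the balls have at most $c$ nodes, running the recursion on $B_v$ and on $B_v-v$ visits at most $2n\sum_{i<\tau}\binom ci$ subgraphs.

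| Model | Induced $k$-node patterns counted | Depth |
|---|---|---|
| Marks, finite radii [1] | all | $k-1$ |
| No marks, finite radii | exactly $k+1$ | any depth allowed |
| No marks, global levels | the recursively reconstructible ones | at most $k^2\lceil\log k\rceil$; $\Theta(k)$ for almost all |

## 6 An Information-Theoretic Lower Bound on the Marks

By Corollary 2, proving that some pattern needs marks, for arbitrary aggregations and radii, would refute the reconstruction conjecture. However, our construction relies on exact cancellations between large counts. In this section, we show that networks which average smooth functions do need marks.

A *smooth network with $b$-bit marks* has an alphabet $\Sigma$ of size $2^b$, and all nodes start with the same mark. When level $i$ chooses the root $v$, the marking $\mu$ becomes
$$\mu^v(u)=\alpha_i\big(\mu(v),\mu(u),\mathbf 1[uv\in E]\big),$$
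for an arbitrary table $\alpha_i$. The marks of [1] are a case of this with $b=\tau$. The network computes
$$z_{\tau+1}(G,\mu)=\operatorname*{mean}_v\psi_{\tau+1}(\mu(v)),\qquad z_i(G,\mu)=\operatorname*{mean}_v\psi_i\big(\mu(v),z_{i+1}(G_v^{r_i},\mu^v)\big),$$
and outputs $\phi(z_1)$. Empty means are zero. The maps $\phi$ and $\psi_i(s,\cdot)$ are infinitely differentiable maps between Euclidean spaces of any dimension, and do not depend on $n$.

The network *estimates* a $k$-node graph $H$ if one output coordinate equals $C(G;H)/\binom nk+o(1)$ as $n=|G|\to\infty$.

**Theorem 4.** *Consider smooth networks with finite or infinite radii.*

*(a) Every $k$-node graph can be estimated with $b=\lceil\log k\rceil$. Almost every $k$-node graph requires $b>\log k-\log\log k-3$, at any depth.*

*(b) One network with $b=k-1$ estimates all $k$-node graphs. Any network of depth $\tau$ that does so has*
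$$b\ge k-1-\sqrt{2k\log\big(4k(\tau+1)\big)}.$$

Thus, in this model, the marks of [1] can be shortened exponentially for a single pattern. For all patterns together, their length is asymptotically optimal at every depth $2^{o(k)}$. The proof is in Appendix D.

## 7 Conclusion

We studied the role of marking in recursive pooling. With finite radii, removing the marks destroys almost all counting power. With global levels, the marks can be removed for every pattern exactly if the reconstruction conjecture holds.

Two quantitative questions remain open. The worst-case depth for recursively reconstructible patterns lies between $k-1$ and $k^2\lceil\log k\rceil$. Also, Theorem 4 concerns smooth aggregations and vanishing error, so it does not cover ReLU networks or a fixed error tolerance.

## A Proof of Theorem 1

### A.1 Preliminaries

A count function satisfies $f(G)=\sum_{S\subseteq V(G)}a_{G[S]}$. Möbius inversion gives
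$$a_H=\sum_{S\subseteq V(H)}(-1)^{|H|-|S|}f(H[S]).\tag{1}$$
Kelly's lemma is the identity
$$\sum_vC(G-v;H)=(|G|-|H|)\,C(G;H).\tag{2}$$
Grouping tuples of sets by their union gives Kocay's expansion
$$\prod_{i=1}^mC(G;H_i)=\sum_F\kappa_F\,C(G;F),\tag{3}$$
where $\kappa_F$ counts the tuples $(S_1,\dots,S_m)$ with union $V(F)$ and $F[S_i]\cong H_i$.

Call a count function *additive* if it involves only nonempty connected patterns. Such a function satisfies $f(G+G')=f(G)+f(G')$. In this appendix all radii are finite, so $T_{\mathbf r}$ also adds over disjoint unions. We write $\mathbf r'=(r_2,\dots,r_\tau)$.

**Proposition 1.** *Every count function determined by $T_{\mathbf r}$ is a polynomial in additive count functions determined by $T_{\mathbf r}$.*

*Proof.* Let $f$ have order $k$, and let $\mathbf c(G)\in\mathbb Q^d$ list the counts of the nonempty connected graphs with at most $k$ nodes. Apply (3) to the components of a graph $H$. We obtain a positive multiple of $C(G;H)$, plus counts of graphs with fewer components and at most $|H|$ nodes. By induction on the number of components, $f=p(\mathbf c)$ for a polynomial $p$.

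Suppose $T_{\mathbf r}(G)=T_{\mathbf r}(G')$. Then $f(G+Y)=f(G'+Y)$ for every $Y$. That is,
$$p(x+\mathbf c(G))=p(x+\mathbf c(G'))$$
for every $x=\mathbf c(Y)$. The vectors $\mathbf c(Y)$ of the $d$ connected patterns form a triangular basis, and disjoint unions realize all their nonnegative integer combinations. Hence this is an identity of polynomials in $x$.

So $p$ is invariant under translation by $\mathbf c(G)-\mathbf c(G')$. Being a polynomial, it is invariant under the linear span $U$ of all such differences. It is therefore a polynomial in the linear forms that vanish on $U$. These forms are additive count functions determined by $T_{\mathbf r}$. ∎

**Proposition 2.** *If $\tau\ge1$ and $T_{\mathbf r}$ determines an additive $f$, then there is a graph function $g$, determined by $T_{\mathbf r'}$, such that*
$$f(G)=\sum_v g(G_v^{r_1})\quad\text{for all }G.\tag{4}$$

*Proof.* View $T_{\mathbf r}(G)$ as a rational vector of multiplicities, indexed by the values of $T_{\mathbf r'}$. Suppose $\sum_i\lambda_iT_{\mathbf r}(G_i)=0$. Clear denominators, and form one disjoint union from the positive terms and one from the negative terms. These two graphs have the same $T_{\mathbf r}$, so $\sum_i\lambda_if(G_i)=0$. Thus $T_{\mathbf r}(G)\mapsto f(G)$ extends to a linear functional. Its values on the coordinate vectors define $g$. ∎

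**Proposition 3.** *Let $r\ge1$. If $\sum_vg(G_v^r)=0$ for every $G$ with a dominating node, then $g=0$. For $r\ge2$, the hypothesis for graphs with $s+1$ nodes already gives $g=0$ on graphs with $s$ nodes.*

*Proof.* We show $g(Y)=0$ by induction on the number of non-dominating nodes of $Y$. Let $G=K_1\vee Y$. If $v$ dominates $G$, then $G_v^r\cong Y$. Otherwise, $G_v^r$ has fewer non-dominating nodes than $Y$. So a positive multiple of $g(Y)$ vanishes. For $r\ge2$, every $G_v^r$ has $|Y|$ nodes, so the induction stays within one size. ∎

### A.2 Proof of Theorem 1

Every $T_{\mathbf r}$ determines $|G|$. Also,
$$\hom(K_1\vee F,G)=\sum_v\hom(F,G_v^1),\qquad \hom(F+F',G)=\hom(F,G)\hom(F',G).\tag{5}$$
Sufficiency follows by induction on $j$.

For necessity, we use induction on $\tau$. If $\tau=0$, then $f(G)$ equals its value on the edgeless graph with $|G|$ nodes, which is a polynomial in $|G|$. Now let $\tau\ge1$. The span in the theorem is closed under products, so by Proposition 1 we may assume that $f$ is additive. Let $g$ be as in (4).

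**Case $r_1=1$.** Suppose $H$ has no dominating node. By (1) and (4),
$$a_H=\sum_{v}\sum_{S\ni v}(-1)^{|H|-|S|}g\big(H[S\cap N(v)]\big)=0,$$
because adding or removing a fixed non-neighbor of $v$ cancels the inner sum.

Now suppose $H$ has $d_H\ge1$ dominating nodes, and let $H^-$ be $H$ minus one of them. Then $d_HC(G;H)=\sum_vC(G_v^1;H^-)$. By Proposition 3,
$$g=\sum_{H:\,d_H\ge1}\frac{a_H}{d_H}\,C(\cdot\,;H^-).$$
So $g$ is a count function determined by $T_{\mathbf r'}$. By induction, it is a combination of the $\hom(F,\cdot)$ with $F\in\mathcal T_j$. Equations (4) and (5) give the claim for $f$.

**Case $r:=r_1\ge2$.** We must show that $f$ is a multiple of $|G|$. Suppose instead that it has order $k\ge2$. By (2) and Proposition 3,
$$g(Y)=\sum_F\frac{a_F\,C(Y;F)}{|Y|+1-|F|}\quad\text{whenever }|Y|\ge k.\tag{6}$$

Choose a $k$-node graph $H$ with $a_H\ne0$ and as few edges as possible, and put $M=V(H)$. Since $H$ is connected, every node of $M$ lies on an edge of $H$. For $D\subseteq E(H)$, let $G_D$ consist of the graph $(M,D)$, a path $x_1\dots x_{2r}$, and all edges between $x_1$ and $M$. Apply the alternating sum $\sum_D(-1)^{e(H)-|D|}$ to both sides of (4) for $G_D$.

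On the left, a set that omits a node of $M$ contributes zero, as we can toggle an edge of $H$ at that node. Since $f$ has order $k$, only the set $M$ remains. It contributes $a_H$, by the minimality of $H$.

On the right, the node sets of the radius-$r$ neighborhoods do not depend on $D$. A root in $M$ contributes zero, by toggling an edge at the root. A root $x_i$ with $i>r$ does not see $M$, and also contributes zero. For $i\le r$, the subgraph at $x_i$ contains $M$ and has $k+r+i-1$ nodes. By (6) and the argument for the left side, it contributes $a_H/(r+i)$. Therefore
$$a_H=a_H\sum_{i=1}^r\frac1{r+i}.$$
The sum is less than one, a contradiction. ∎

### A.3 Proof of Corollary 1

The functions $\hom(F,\cdot)$ are linearly independent [18]. Expand $C(\cdot\,;H)$ in this basis, first by inclusion–exclusion over the non-edges, and then over identifications of non-adjacent nodes. Only spanning supergraphs of $H$ and their quotients occur. Every spanning supergraph $F$ has a nonzero coefficient, since all its terms have sign $(-1)^{e(F)-e(H)}$.

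If $H$ has two disjoint non-ed, one of these supergraphs has an induced four-cycle, and Theorem 1 excludes counting. Otherwise, no graph in the expansion has two disjoint non-edges. None then has an induced path or cycle on four nodes, and a sufficiently long sequence of ones counts $H$.

Finally, pairwise intersecting non-edges form a triangle or a star with $0,\dots,k-1$ edges. This gives $k+1$ graphs. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

In this appendix, a *class* is an equivalence class of $\approx$. Let $x_\alpha(Y)$ be the number of sets $S$ with $Y[S]$ in the class $\alpha$.

**Proposition 4.** *The class of $Y$ determines $|Y|$, $e(Y)$, the degree sequence, every $x_\alpha(Y)$, and the multiset of classes of the neighborhoods $Y_v^1$.*

*Proof.* This is clear for $|Y|\le2$. Otherwise, $|Y|$ is the number of cards. Equation (2) and induction give $e(Y)$, and also $x_\alpha(Y)$ for classes of smaller graphs. The degrees are the numbers $e(Y)-e(Y-v)$.

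The sum $\sum_vx_\alpha(Y_v^1)$ counts the pairs $(S,v)$ such that $v$ dominates $Y[S]$ and $Y[S]-v\in\alpha$. Domination means that the deletion removes $|S|-1$ edges. So the number of such $v$ depends only on the class of $Y[S]$, and the sum depends only on the class of $Y$.

This sum also equals $\sum_\beta n_\beta x_\alpha(\beta)$, where $n_\beta$ is the number of neighborhoods in the class $\beta$. When classes are ordered by their number of nodes, the matrix $x_\alpha(\beta)$ is triangular with unit diagonal. Hence the $n_\beta$ are determined. ∎

Define
$$E_0(G)=(|G|,e(G)),\qquad E_{i+1}(G)=\big(E_i(G),\{\!\{E_i(G-v):v\in V(G)\}\!\}\big).$$
By induction on $i$, the recursion $T_{(\infty,\dots,\infty,1)}$ of depth $i+1$ determines $E_i$. Indeed, $T_{(1)}$ is the degree sequence. At a global level, graphs with at most two nodes are returned. For larger graphs, the data of the cards give $e(G)$ by (2), and then give the other entries of $E_i(G)$ successively.

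For an isomorphism-invariant rational function $a$ on $k$-node graphs, put
$$[a](G)=\sum_{|S|=k}a(G[S]).$$
Call $a$ *$i$-available* if $E_i$ determines $[a]$. The $i$-available functions form a vector space that contains the constants and grows with $i$. For $k\le2$, every function is $0$-available.

**Proposition 5.**

*(a) If $a$ is $i$-available on $l$-node graphs and $k\ge l$, then the restriction of $[a]$ to $k$-node graphs is $i$-available.*

*(b) If $a$ and $b$ are $i$-available on $k$-node graphs, then $ab$ is $(i+k)$-available.*

*Proof.* For (a), we have
$$\sum_{|S|=k}[a](G[S])=\binom{|G|-l}{k-l}[a](G)$$
when $|G|\ge k$, and the sum is zero otherwise.

For (b), define
$$(Lf)(G)=\sum_v\big(f(G)-f(G-v)\big).$$
If $E_i$ determines $f$, then $E_{i+1}$ determines both $f$ and $Lf$. By (2), $LC(\cdot\,;H)=|H|\,C(\cdot\,;H)$.

By (3), the product $[a][b]$ involves patterns with $k,\dots,2k$ nodes. Its $k$-node part is $[ab]$, since two $k$-sets have a union of size $k$ only when they coincide. Hence
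$$[ab]=\Big(\prod_{l=k+1}^{2k}\frac{L-l}{k-l}\Big)\big([a][b]\big).$$
The right side applies a polynomial of degree $k$ in $L$ to a function determined by $E_i$. ∎

### B.2 Proof of Theorem 2

**2 implies 3.** Put $i_l=\sum_{t=3}^lt\lceil\log t\rceil$. We claim that the indicator of every class of $l$-node graphs is $i_l$-available. This holds for $l\le2$.

Let $l\ge3$, and suppose that the graphs in $\alpha$ have $m_\beta$ cards in the class $\beta$. For every $l$-node graph $Y$,
$$\mathbf 1[Y\in\alpha]=\prod_\beta\binom{x_\beta(Y)}{m_\beta},$$
where $\beta$ ranges over the classes of $(l-1)$-node graphs. Indeed, the $x_\beta(Y)$ and the $m_\beta$ both sum to $l$, so the product vanishes unless they all agree.

The right side is a product of $l$ affine functions of the $x_\beta$. Each factor is $i_{l-1}$-available, by induction and Proposition 5(a). We multiply them in pairs, in $\lceil\log l\rceil$ rounds, and Proposition 5(b) proves the claim.

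Under condition 2, $f$ is a linear combination of the $x_\alpha$ for classes with at most $k$ nodes. So $E_{i_k}$ determines $f$, and $i_k+1\le k^2\lceil\log k\rceil$.

**3 implies 1.** This is immediate.

**1 implies 2.** We claim that, for $Y\approx Y'$ and $m\ge\tau+3$,
$$T_{\mathbf r}(K_m\vee Y)=T_{\mathbf r}(K_m\vee Y').$$
A root in $K_m$ gives $K_{m-1}\vee Y$ for every radius. A root $v\in V(Y)$ gives $K_m\vee(Y-v)$ if $r_1\ge2$, and gives $K_m\vee Y_v^1$ if $r_1=1$. By Proposition 4, the cards of $Y$ and $Y'$ can be matched by class, and so can their neighborhoods. The claim follows by induction on $\tau$.

If $T_{\mathbf r}$ determines $f$, then $f(K_m\vee Y)-f(K_m\vee Y')$ vanishes for all large $m$. This difference is a polynomial in $m\ge0$, so $f(Y)=f(Y')$. Thus $f$ is constant on classes. By (1) and Proposition 4, so are its coefficients. ∎

## C Proof of Theorem 3

### C.1 The Upper Bound

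Let $F$ have $s\ge200$ nodes. Call $F$ *separated* if distinct sets of $s-2$ nodes induce graphs with distinct degree sequences. Call it *rigid* if every isomorphism between induced subgraphs with at least $0.98s$ nodes is an identity map.

**Claim 1.** *A separated graph is recursively reconstructible.*

*Proof.* Let $Y\approx F$. By Proposition 4, the $(s-2)$-node subsets of $Y$ also lie in distinct classes. Choose a bijection $v\mapsto v'$ with $F-v\approx Y-v'$.

For $u\ne v$, both $Y-u'$ and $Y-v'$ have a card in the class of $F-u-v$. By distinctness, this card is $Y-u'-v'$. Now
$$\mathbf 1[uv\in E(F)]=e(F)-e(F-u)-e(F-v)+e(F-u-v),$$
and the same formula holds in $Y$. So the bijection is an isomorphism. ∎

**Claim 2.** *Let $F$ be rigid, and let $A_1,A_2,A_3$ be disjoint sets of $\lfloor s/100\rfloor$ nodes. If the indicators of the three graphs $F-A_j$ are $i$-available, then the indicator of $F$ is $(i+2s)$-available.*

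*Proof.* Suppose an $s$-node graph $Y$ has induced embeddings $\varphi_j:F-A_j\to Y$ for all three $j$. For $j\ne l$, their images share at least $s-2\lfloor s/100\rfloor$ nodes. By rigidity, the partial isomorphism $\varphi_l^{-1}\varphi_j$ is an identity map. Its domain lies in $V(F)\setminus(A_j\cup A_l)$, and by its size equals that set.

Hence the embeddings agree on common domains, and never send different nodes to the same node. They combine into a bijection. Every pair of nodes avoids some $A_j$, so this bijection is an isomorphism.

On $s$-node graphs, $\prod_jC(Y;F-A_j)$ is therefore a positive multiple of $\mathbf 1[Y\cong F]$. Apply Proposition 5(a), and then Proposition 5(b) twice. ∎

**Claim 3.** *A uniformly random graph on $s$ labeled nodes is separated and rigid with probability $1-s^{-\omega(1)}$.*

*Proof.* Fix distinct $(s-2)$-sets $S,S'$ and a node $x\in S\setminus S'$. Expose all edges not at $x$. This fixes $F[S']$ and $W=F[S\setminus\{x\}]$. Suppose $W$ has $p$ distinct degrees.

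A prescribed degree sequence for $F[S]$ determines the degree of $x$, through the number of edges. Working upward from the smallest degree, it then determines the number of neighbors of $x$ in each degree class of $W$. These $p$ conditions are independent, and each has probability at most $1/2$.

To bound $p$, fix $m=\lceil\log^2s\rceil$ nodes of $W$ and condition on the edges among them. Their degrees are then independent, and each takes any given value with probability $O(s^{-1/2})$. If $p<m/2$, at least $m/2$ of them repeat an earlier value. So $F[S]$ and $F[S']$ have the same degree sequence with probability at most
$$2^{-m/2}+2^m\big(O(m/\sqrt s)\big)^{m/2}=s^{-\omega(1)}.$$
A union bound over at most $s^4$ pairs gives separation.

For rigidity, fix an injection $\sigma:A\to V(F)$ with $|A|\ge0.98s$ that moves $j\ge1$ nodes. It moves at least $j(|A|-2)/2$ unordered pairs. Being an isomorphism imposes an equality of two edge indicators for each such pair. These equalities form disjoint paths and cycles, so at least half of them are independent. Their probability is at most $2^{-j(|A|-2)/4}$.

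There are at most $2^{0.15s}$ choices of $A$, and at most $s^{2j}$ choices of $\sigma$ for each. Summing over $j\ge1$ gives $2^{-\Omega(s)}$. ∎

Now let $H$ be random on $[k]$, with $k$ large. Starting from $[k]$, replace each current set of size $s$ by three subsets, obtained by removing three disjoint sets of size $\lfloor s/100\rfloor$. Make these choices independently of the edges, and stop when $s\le k^{1/3}$.

The sizes decrease geometrically. There are $O(\log k)$ generations and $k^{O(1)}$ sets, each of size at least $k^{1/3}/2$. By Claim 3, with probability $1-o(1)$ all of them induce separated and rigid graphs.

By Claim 1 and Appendix B.2, the indicators in the last generation are $O(k^{2/3}\log k)$-available. By Claim 2, a generation of size $s$ adds $2s$ levels. The sizes sum to $O(k)$, which proves (a). ∎

### C.2 The Lower Bound

We use two known facts for $k\ge3$.

- The two Cai–Fürer–Immerman graphs $G_0,G_1$ over $K_k$ have different values of $\hom(K_k,\cdot)$, and Duplicator wins the bijective $(k-1)$-pebble game on them ([22]; [23, Theorem 3.3 and Lemma 4.4]).
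- Duplicator wins this game exactly when all homomorphism counts from graphs of treewidth at most $k-2$ agree [23, Theorem 4.2]. These include all graphs on at most $k$ nodes except $K_k$.

Join both graphs with $K_{k+2}$. Duplicator still wins, by playing the identity on the new clique. The numbers of $k$-cliques still differ, because the numbers of smaller cliques in $G_0$ and $G_1$ agree. By Appendix A.3, $\hom(K_k,\cdot)$ has a nonzero coefficient in $C(\cdot\,;H)$ for every $k$-node $H$. So the two joins have different counts of $H$.

A recursion of depth $\tau\le k-2$ is a nested pooling over at most $k-1$ nodes. On these joins, a dominating node always remains, so every radius above one removes only the root. The presence and mark of each chosen node therefore depend only on its equalities and adjacencies with the earlier ones. Duplicator's bijections preserve these, and hence match the multisets at every level. This proves (b). ∎

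## D Proof of Theorem 4

### D.1 The Upper Bounds

With $k-1$ global levels, the nested means average over ordered $k$-tuples of distinct nodes. With the marks of [1], the marks of the successive roots specify the labeled graph on the tuple. Linear maps $\psi_i(s,\cdot)$ then compute the frequency of every sequence of marks, and hence every $k$-node density.

For a single graph $H$ on $[k]$, we mark a node $u$ at level $i$ as follows. Its mark is the least $j\ge i$ whose adjacencies to $1,\dots,i-1$ in $H$ equal those of $u$ to the previous roots. If there is no such $j$, its mark is "fail".

The old mark and one adjacency bit determine the new mark, and each level uses at most $k$ symbols. A tuple induces the labeled graph $H$ exactly when its $i$th node has mark $i$ at level $i$, for all $i$. The frequency of this event is a constant multiple of the density of $H$.

### D.2 The Lower Bounds

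Let $Y$ be a graph on $[k]$, and let $x\in[0,\infty)^k$. Replace node $j$ by a *group* of $\lfloor x_jm\rfloor$ pairwise non-adjacent copies. Join the result with a clique of $m$ *background* nodes, and let $m\to\infty$.

During the recursion, marks are constant on each group and on the background. A radius above one removes only the root, while radius one also removes the groups not adjacent to it. A state is thus a background mark $\sigma$ together with $\mu\in(\Sigma\cup\{\bot\})^k$, where $\bot$ means that a group is absent. The limiting values satisfy
$$z_i=\frac{\psi_i(\sigma,z_{i+1}^{0})+\sum_{j\in[k]}\sum_{s\in\Sigma}x_j\mathbf 1[\mu_j=s]\,\psi_i(s,z_{i+1}^{j,s})}{1+\sum_{j\in[k]}\sum_{s\in\Sigma}x_j\mathbf 1[\mu_j=s]}.\tag{7}$$
Here $z^0_{i+1}$ is the value after a background root, and $z^{j,s}_{i+1}$ is the value after a root with mark $s$ in group $j$. At level $\tau+1$ these arguments are omitted. All these functions are smooth near $x=0$.

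A *decorated forest* on $S\subseteq[k]$, starting at level $i$, is a rooted forest on $S$ in which each node $j$ has a mark $s_j\in\Sigma$ and a level $\ell_j\in\{i,\dots,\tau+1\}$. Levels strictly increase from parents to children.

For each $j$, run the recursion from level $i$ up to level $\ell_j$. At the level $\ell_p$ of an ancestor $p$, use a root from group $p$, treated as having mark $s_p$. At all other levels, use background roots. The *indicator* of the forest is one if, for every $j$, group $j$ is then present with mark $s_j$. For fixed $i$ and $\sigma$, this is a function of $(Y,\mu)$.

Write $\partial_S$ for the mixed derivative $\prod_{j\in S}\partial/\partial x_j$ at $x=0$.

**Claim 4.** *For fixed $i$ and $\sigma$, each coordinate of $\partial_Sz_i$ is a linear combination of indicators of decorated forests on $S$, with coefficients independent of $(Y,\mu)$.*

*Proof.* Call a function *good* if it has this property for every $S$. In particular, its value at $x=0$ is a constant.

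A fixed smooth function of good functions is good. Indeed, the chain rule expresses $\partial_S$ as a sum over partitions of $S$. Each term is a constant times a product of derivatives over the parts. A product of forest indicators on disjoint sets is the indicator of the union of the forests.

We now use downward induction on $i$. The function $z_{i+1}^0$ is good at level $i$, with the same forests. The function $x_j\mathbf 1[\mu_j=s]$ is good, with a one-node forest. So is $x_j\mathbf 1[\mu_j=s]\,\psi_i(s,z_{i+1}^{j,s})$. Its derivative $\partial_S$ vanishes if $j\notin S$. Otherwise, we take the forests on $S\setminus\{j\}$ given by induction, and place $j$ above their roots, with level $i$ and mark $s$. Equation (7) is a smooth function of these good functions. ∎

Suppose the network estimates $H$, and multiply the limiting output coordinate by $(1+\sum_jx_j)^k$. Initially no group is absent, so each $x_j$ is good, and the product is good.

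The product is also the limiting density of $H$ with its normalization removed. This is a polynomial in $x$ whose coefficient of $x_1\cdots x_k$ is $k!\,\mathbf 1[Y\cong H]$. Thus $\mathbf 1[Y\cong H]$ lies in the span of the forest indicators on $[k]$.

Averaging over the relabelings of $Y$, we may use unlabeled forests, which have at most $4^k$ shapes. The functions $\mathbf 1[Y\cong H]$ are linearly independent for non-isomorphic $H$. So it remains to count the decorations.

**One pattern.** We count indicators over all networks at once. Put $Q=2^b+1$.

Consider a forest node $j$ with parent $p$. The updates from level $\ell_p$ to level $\ell_j$ compose into one table
$$(\Sigma\cup\{\bot\})\times\{0,1\}\to\Sigma\cup\{\bot\},$$
whose bit is the adjacency to $p$. At the level of a forest root $j$, all groups have the same mark, which must be $s_j$ if the indicator is nonzero. A nonzero indicator is therefore specified by its shape, together with one mark and at most one table per node.

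Hence at most $4^kQ^{(2Q+1)k}$ patterns can be estimated with $b$ bits. For $2^b\le k/(8\log k)$, this is at most $2^{(1/4+o(1))k^2}$. Even after multiplying by $k!$, it is a vanishing fraction of the $2^{\binom k2}$ labeled graphs. This proves (a).

**All patterns.** Fix one network. We may assume $b\le k-1$. There are at most $(\tau+1)^k$ choices of levels.

List the forest nodes with ancestors first. Once the levels and the marks of its ancestors are fixed, the mark that group $j$ receives depends only on its adjacencies to these ancestors. So the $t$th node has at most $2^{\min(b,t-1)}$ marks that can give a nonzero indicator. Since there are at least $2^{\binom k2}/k^k$ patterns,
$$\frac{2^{\binom k2}}{k^k}\le4^k(\tau+1)^k\,2^{\sum_{t=1}^k\min(b,t-1)}=4^k(\tau+1)^k\,2^{\binom k2-\binom{k-b}2}.$$
Thus $\binom{k-b}2\le k\log(4k(\tau+1))$, which gives (b). ∎
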